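# Re-Observing the Best-Looking Route: Limit Laws on Series–Parallel Networks and the Loss of Coverage

Claude

*Autonomous unpublished manuscript*

A closed-loop analysis of the last-observation planner in CERT-FLOW

## 1 Setting

Let $G=(V,E)$ be a finite acyclic digraph, with parallel edges allowed. A *route* $P$ is a path from $s$ to $g$. It has $|P|$ edges and cost $c(P)$, and OPT is the least route cost. Observing an edge returns its cost plus noise.

The CERT-FLOW planner (Attri, 2026, theory companion to engrXiv 10.31224/7306) remembers only the latest reading $\hat c_e$ of each edge and its age $a_e$. It forms

$$\ell_e=\hat c_e-\lambda q_t-\rho_e a_e,\qquad u_e=\hat c_e+\lambda q_t+\rho_e a_e, \tag{1}$$

where $q_t$ is a conformal quantile, $\lambda\ge1$, and $\rho_e$ bounds the drift of $c_e$ per round. The lower certificate LB is the $\ell$-length of the $\ell$-shortest route, and UB is at most the $u$-length of that route. Sensing is directed to the same route.

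**The question.** A reading that is too low keeps its edge on the sensed route and is soon overwritten. A reading that is too high can push its edge off that route, and then it stays in memory. Which route does this feedback select in the long run, and is LB still a lower bound?

**Assumption 1** (noise). *The noises are iid with a continuous distribution function $F$, and $\bar F=1-F$ is positive everywhere.*

**Assumption 2** (static costs, fixed margin). *Costs are constant, $\rho_e=0$, and $\lambda q_t$ is a constant $q$. Values are not clipped. Theorems 4 and 5(a) do not use this assumption.*

**Definition 1** (sweep loop). *Put $b_e=c_e-q$. The successive values of $\ell_e$ are $b_e+\eta_{e,k}$ for $k=0,1,\dots$, where $k=0$ is an initial map. After $n$ sweeps, $P_n$ is the $\ell$-shortest route and $\mathrm{LB}_n$ is its $\ell$-length. Sweep $n+1$ re-observes each edge of $P_n$ once.*

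This is round-robin sensing, with replanning after each pass. Ties have probability zero. The route is chosen before its readings are drawn, so given the past, the noises of a sweep are iid with law $F$.

**Definition 2** (series–parallel network). *Such a network is built from single edges by series and parallel composition. Fix one binary construction, and call the networks appearing in it* blocks.

**Results.** Under Assumptions 1–2, the answer depends on the upper tail of the noise.

- **R1.** On parallel edges the law of $P_n$ has an exact generating function. With logistic noise, that law is the same for every $n$.
- **R2.** On a series–parallel network with subexponential noise, such as Student-$t$, the law of $P_n$ tends to a limit that depends on the graph alone. The costs drop out.
- **R3.** On a series–parallel network with Gaussian noise and no cost ties, all but a vanishing fraction of the sweeps go to a route with the *fewest edges*, however expensive it is. Cost only breaks ties.

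Two further results concern the certificate.

- **R4.** On $m$ parallel edges with subexponential noise, the coverage of planner (1), with its rolling conformal quantile, can fall to about $1/m$. This holds for every common drift bound.
- **R5.** For regularly varying noise, the loop asymptotically attains the largest failure probability of LB that any adaptive sensing rule can have at a given deterministic margin.

**Remark 1** (earlier work). Self-directed sampling is known to penalize noisy options. This is the hot-stove effect of Denrell and March (*Organization Science*, 2001). For finitely many payoff values, Sarin and Vahid (*Games Econ. Behav.*, 1999) proved that a related myopic rule converges to the maxmin action. For sample means in bandits, Nie, Tian, Taylor and Zou (AISTATS 2018) and Shin, Ramdas and Rinaldo (NeurIPS 2019) determine the sign of the bias. Banihashem, Hajiaghayi, Shin and Slivkins (arXiv:2302.07425) bound the failure probability of greedy play.

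The closest dynamics is the shear-band model of Török, Krishnamurthy, Kertész and Roux (*Phys. Rev. Lett.*, 2000; on a hierarchical lattice, *Phys. Rev. E*, 2003). It repeatedly redraws a minimal path, with identically distributed weights and paths of equal length, so there is no true optimum to find. I know of no earlier limit law for the selected route with unequal costs and lengths, nor of the resulting coverage formulas.

## 2 The ratchet

A shortest route that crosses a block $H$ uses a shortest route of $H$. Hence the loop on $G$, watched only during sweeps through $H$, is the loop on $H$ driven by the same arrays $\eta_{e,k}$. The number of such sweeps so far is the *clock* of $H$.

For the loop on $H$, write $P_H(n)$ for the selected route and $X_H(n)$ for its $\ell$-length. Define the running maximum and the passage time

$$M_H(n)=\max_{k\le n}X_H(k),\qquad N_H(x)=\min\{n\ge0:X_H(n)>x\},$$

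with $M_H(-1)=-\infty$. If $H$ is $H_1$ followed by $H_2$, then $X_H(n)=X_{H_1}(n)+X_{H_2}(n)$, and the two summands are independent processes. Parallel composition is described by the next lemma.

**Lemma 1** (ratchet). *Let $H$ be the parallel composition of $H_1,\dots,H_m$, and let $n_i$ be the clock of $H_i$ at time $n$.*

*(a) Every unselected branch satisfies $X_{H_i}(n_i)\ge M_H(n)$.*

*(b) Every branch satisfies $M_{H_i}(n_i-1)\le M_H(n)\le M_{H_i}(n_i)$. The right inequality is an equality for the selected branch.*

*(c) $N_H(x)=\sum_iN_{H_i}(x)$. When this time is finite, the clocks at that time equal $N_{H_i}(x)$.*

*Proof.* (a) This is clear at $n=0$. Suppose it holds at $n$. At time $n+1$ at most one branch, the one just swept, lies below $M_H(n)$, and if it does then it is selected. So the unselected branches are at least $M_H(n)$. They are also at least $X_H(n+1)$.

(b) Every overwritten value of a branch, and the current value of the selected branch, has been a value of $X_H$. Conversely, each value of $X_H$ is at most the value that branch $i$ held at the same time.

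(c) Before time $N_H(x)$, no branch above $x$ is swept, so no clock passes $N_{H_i}(x)$. The minimum exceeds $x$ exactly when every clock has reached that value. □

Part (c) is the familiar additivity of passage times under an index policy (Whittle, *JRSS B*, 1980; Weber, *Ann. Appl. Probab.*, 1992).

## 3 The exact law on parallel edges (R1)

**Theorem 1** (R1: generating function). *Let $G$ consist of parallel edges, and let $0\le z<1$. Then*

$$(1-z)\sum_{n\ge0}z^n\,\mathbb P(P_n=e)=\mathbb P\big(e=\arg\min_f\,(c_f+\xi_f)\big),$$

*where the $\xi_f$ are iid with distribution function $F_z=(1-z)F/(1-zF)$.*

*Proof.* Mark each reading $(e,k)$ independently with probability $1-z$. Let $T$ be the first time at which the selected edge holds a marked reading. No reading is selected twice, and the loop ignores the marks. So $T$ is independent of the readings and $\mathbb P(T=n)=(1-z)z^n$. The left side is therefore $\mathbb P(P_T=e)$.

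Let $\kappa_f$ be the first marked index on edge $f$. If $P_T=e$, then at time $T$ we have $n_e=\kappa_e$ and $n_f\le\kappa_f$ for all $f$. By Lemma 1(b),

$$M_e(\kappa_e)=M_G(T)\le M_f(n_f)\le M_f(\kappa_f).$$

Thus $P_T$ minimizes $c_f+\xi_f$, where $\xi_f=\max_{k\le\kappa_f}\eta_{f,k}$. These variables are independent, with distribution function $\sum_k(1-z)z^kF^{k+1}=F_z$. □

**Corollary 1** (logistic noise). *On parallel edges with logistic noise, $P_n$ has the law of $P_0$ for every $n$ and all costs.*

*Proof.* We have $F_z/(1-F_z)=(1-z)F/(1-F)$. For logistic $F$ this makes $F_z$ a translate of $F$, so the right side in Theorem 1 does not depend on $z$. Compare coefficients. □

With logistic noise, no amount of sensing improves on the initial map. The stability of the logistic law under geometric maxima is classical (see Marshall and Olkin, *Biometrika*, 1997).

## 4 Heavy tails erase the costs (R2)

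Let $C_H(x)$ be the minimum cut of the block $H$ when edge $e$ has capacity $N_e(x)$. It adds under parallel composition and takes the minimum under series composition. In particular,

$$\min_{e\in H}N_e(x)\le C_H(x)\le\sum_{e\in H}N_e(x). \tag{2}$$

In the next lemma the values on each edge are iid and continuous, but their law may vary with the edge.

**Lemma 2** (passage times determine the route). *Let $G$ be series–parallel. Suppose that, as $x\to\infty$, a value on edge $e$ exceeds $x$ with probability $(\theta_e+o(1))\bar F(x)$, where $0<\theta_e<\infty$. Suppose also that*

$$\mathbb P\big(N_H(x)=C_H(x)\big)\to1\quad\text{for every block }H. \tag{3}$$

*Then the law of $P_n$ converges to a limit depending only on $G$ and $\theta$, and $\mathbb P(P_n\ne P_{n-1})\to0$.*

*Proof.* We recover the route from passage times at finitely many levels.

*The grid.* Fix $\Lambda>1$ and an integer $J$. For $0\le j\le(|E|+1)J$, put $v_j=\Lambda^{|E|-j/J}$ and choose $x_j$ with $n\bar F(x_j)=v_j$. The levels $x_j$ increase with $j$. Set $t_{H,j}=C_H(x_j)/n$. Say that edge $e$ *jumps in cell $j$* if $t_{e,j+1}>t_{e,j}$.

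Let $p_j\sim\theta_ev_j/n$ be the probability that a value on $e$ exceeds $x_j$. The sequence $N_e(x_j)$ starts from a geometric variable. In cell $j$, independently of its past, it stays fixed with probability $p_{j+1}/p_j\to\Lambda^{-1/J}$. Otherwise it gains a geometric increment with parameter $p_{j+1}$.

So the array $(t_{e,j})$ converges in law, jointly with its jump pattern, to a limit determined by $\theta,\Lambda,J$. In the limit the edges are independent, and $t_{e,j}$ is exponential with rate $\theta_ev_j$.

*The decoder.* Start at $G$ with scaled clock $t=1$.

- At a series block, pass $t$ to both parts.
- At a parallel block $H$, find $j$ with $t_{H,j}\le t<t_{H,j+1}$. Fail if there is no such $j$, or if two edges jump in that cell. Otherwise exactly one edge of $H$ jumps there. Let $H_1$ be its branch and $H_2$ the other, and enter $H_1$ with clock $t-t_{H_2,j}$.
- At an edge, output that edge.

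Suppose $N_H=C_H$ for all blocks at all grid levels, which has probability tending to one. By Lemma 1(c), the clock of $H_2$ does not move between times $N_H(x_j)$ and $N_H(x_{j+1})$. So $H_1$ is selected throughout, and the decoder passes it the correct clock. A successful run therefore outputs $P_n$. Started from $t=1-1/n$, it outputs $P_{n-1}$.

*Failure is rare for the limit array.* Fix $\varepsilon>0$. Choose $\Lambda$ so large that, with probability at least $1-\varepsilon/2$,

$$\Lambda^{-k-1/2}<t_{H,j}<\Lambda^{-k+1/2}\qquad\text{whenever }v_j=\Lambda^k,\ k\in\{-1,\dots,|E|\},$$

for every block $H$. This is possible by (2), independently of $J$.

On this event, the clock at the $k$-th parallel block of any descent lies in $(\Lambda^{-k+1/2},1]$. That is true for $k=1$. If it is true for $k$, the clock lies strictly between the block's entries at $v=\Lambda^k$ and $v=\Lambda^{-1}$. A cell $j$ with $v_j\le\Lambda^k$ is then found, and the next clock is at least $t_{H_1,j}>\Lambda^{-k-1/2}$.

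The probability that some cell contains two jumps is at most $(|E|+1)J\,|E|^2(\ln\Lambda/J)^2$. This is below $\varepsilon/2$ for large $J$.

*Passing to the limit.* Each comparison in the decoder compares the starting clock with a sum of entries $t_{e,j}$. In the limit such sums have no atoms, because each contains an exponential $t_{e,0}$ that is independent of the increments and of the other edges. So, for a fixed jump pattern, the output is almost surely locally constant in the array and the starting clock.

Hence $\mathbb P(P_n=P)$ is within $\varepsilon+o(1)$ of a number depending only on $G,\theta,\varepsilon,P$. Also $\mathbb P(P_n\ne P_{n-1})\le\varepsilon+o(1)$. Let $\varepsilon\to0$. □

Below, the $\zeta_e$ are iid standard logistic variables.

**Corollary 2** (exponential tails). *On parallel edges, the limit in Lemma 2 is the law of $\arg\min_e(\ln\theta_e+\zeta_e)$. In particular, if $\bar F(x+y)/\bar F(x)\to e^{-\beta y}$ for every $y$, with $0\le\beta<\infty$, then $P_n$ converges in law to $\arg\min_e(\beta c_e+\zeta_e)$.*

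*Proof.* Here (3) holds exactly, by Lemma 1(c). Standard logistic noise with offsets $\ln\theta_e$ has the same parameters $\theta_e$, so it has the same limit. Corollary 1 identifies that limit. For the second statement, take $\theta_e=e^{\beta b_e}$. □

With Laplace noise, then, unlimited sensing selects as well as one logistic-noise reading of each edge.

Recall that $F$ is *subexponential* if $\mathbb P(\eta_1^++\eta_2^+>x)\sim2\bar F(x)$. All regularly varying tails qualify. We use two standard consequences (Foss, Korshunov and Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*, Chapter 3). First, $\bar F(x+y)\sim\bar F(x)$ for fixed $y$. Second, a sum of $k$ noises, or of their positive parts, has tail asymptotic to $k\bar F(x)$.

**Lemma 3** (passage times are minimum cuts). *If $G$ is series–parallel and $F$ is subexponential, then (3) holds.*

*Proof.* We first bound $X_H(k)$ on both sides, uniformly in $k$. For $k\ge1$ it is at most the sum of the values just read. Hence, for all $k\ge0$, it is stochastically dominated by $W_H=\sum_{e\in H}(b_e+\eta_e)^+$.

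In the other direction, $-X_H(k)$ is at most the sum of the absolute initial values in $H$ and the absolute values just read. This follows by induction on blocks. At a parallel block, the branch just swept is covered by the induction hypothesis, and the other is at least $X_H(0)$ by Lemma 1(a). Consequently

$$\sup_k\mathbb P(X_H(k)<-A)\to0\qquad(A\to\infty). \tag{4}$$

Now prove (3) by induction. Edges are trivial, and parallel blocks follow from Lemma 1(c). Let $H$ be $H_1$ followed by $H_2$, and abbreviate the subscript $H_i$ to $i$. Put $\tau_i=N_i(x)$ and $\tau=\min(\tau_1,\tau_2)$. It suffices to show $\mathbb P(N_H(x)=\tau)\to1$.

Fix $A>0$. Since $\bar F(x\pm A)\sim\bar F(x)$, each edge has $N_e(x-A)=N_e(x+A)$ with probability tending to one. The same then holds for $C_i$. By the induction hypothesis, with probability tending to one,

$$N_i(x-A)=\tau_i=N_i(x+A),\qquad i=1,2. \tag{5}$$

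*The passage is not late.* On (5), $X_1(\tau_1)>x+A$. So $X_H(\tau_1)>x$ unless $X_2(\tau_1)<-A$. As $\tau_1$ is independent of $X_2$, (4) bounds the probability of this exception. The same applies to $\tau_2$.

*The passage is not early.* On (5), both $X_i(k)$ are at most $x-A$ for $k<\tau$. Their sum can then exceed $x$ only if both exceed $A$. For fixed $k$ and $x>A$, independence and stochastic domination give

$$\begin{aligned}&\mathbb P\big(X_1(k)>A,\ X_2(k)>A,\ X_H(k)>x\big)\\&\qquad\le\mathbb P(W_1+W_2>x)-\mathbb P(W_1>x)\mathbb P(W_2\le A)-\mathbb P(W_2>x)\mathbb P(W_1\le A)\\&\qquad\le(\delta_A+o(1))\bar F(x),\end{aligned}$$

where $\delta_A=|E|\max_i\mathbb P(W_i>A)$ tends to zero as $A\to\infty$.

By (2) and Markov's inequality, $\mathbb P(\tau>B/\bar F(x))\le|E|/B+o(1)$. Summing over $k\le B/\bar F(x)$ bounds the probability of an early passage by $B\delta_A+|E|/B+o(1)$. Let $x$, then $A$, then $B$ tend to infinity. □

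**Theorem 2** (R2: a limit law free of the costs). *Each series–parallel network $G$ has a distribution $\pi_G$ on its routes with the following property. For every continuous subexponential $F$, all costs and every margin $q$,*

$$\mathbb P(P_n=P)\to\pi_G(P),\qquad\mathbb P(P_n\ne P_{n-1})\to0,$$

*and*

$$\mathbb P(\mathrm{LB}_n\le\mathrm{OPT})\to\sum_P\pi_G(P)\,F^{*|P|}\big(\mathrm{OPT}-c(P)+q|P|\big). \tag{6}$$

*If $G$ consists of internally disjoint routes with $L_1,\dots,L_m$ edges, then $\pi_G$ is the law of $\arg\min_i(\ln L_i+\zeta_i)$.*

*Proof.* Apply Lemmas 2 and 3, noting that $\theta_e=1$ whatever $b_e$ is. On $\{P_n=P_{n-1}\}$, $\mathrm{LB}_n$ is the sum of the fresh values on $P_{n-1}$, which gives (6). A disjoint route behaves as a single edge with $\theta_i=L_i$, so Corollary 2 gives the last statement. □

For example, when a direct edge competes with a two-edge detour, the direct edge is selected with limiting probability $\int_0^1\frac{2v}{1+v}\,dv=2-2\ln2\approx0.61$. This is so whether it is far cheaper or far more expensive than the detour.

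## 5 Gaussian noise counts edges (R3)

Let $L_H$ be the least number of edges in a route of $H$. Let $P_H^\dagger$ be the cheapest route of $H$ with that many edges. For $H=G$, write $L$ and $P^\dagger$.

**Theorem 3** (R3: fewest edges first, cost second). *Let $G$ be series–parallel with $\mathcal N(0,\sigma^2)$ noise, and suppose routes with equally many edges have distinct costs. Almost surely:*

*(i) For a constant $d>0$ and all large $n$, at most $ne^{-d\sqrt{\ln n}}$ of the first $n$ sweeps use a route other than $P^\dagger$.*

*(ii) The fraction of times $k\le n$ with $\mathrm{LB}_k\le\mathrm{OPT}$ tends to*

$$\Phi\Big(\frac{\mathrm{OPT}-c(P^\dagger)+qL}{\sigma\sqrt L}\Big).$$

*(iii) Edge $e$ is observed $n^{x_e+o(1)}$ times in $n$ sweeps. Here $x_e=\prod L_K/L_{K'}$, the product runs over the parallel blocks $K$ containing $e$, and $K'$ is the branch of $K$ containing $e$.*

*Proof.* Rescale so that $\sigma=1$. Put $r(n)=\sqrt{2\ln n}$, with $r(0)=0$. We use the classical fact that the maximum of $n$ iid standard normals is $r(n)+o(1)$ almost surely. All asymptotic statements below are almost sure.

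The absence of cost ties passes to blocks. Write $b_H=\sum_{e\in P_H^\dagger}b_e$. For a route $Q$ of $H$, let $n^Q$ count its sweeps among the first $n$ sweeps of the loop on $H$. We prove by induction on blocks that

$$M_H(n)=b_H+\sqrt{L_H}\,r(n)+o(1), \tag{7}$$

$$b(Q)+\sqrt{|Q|}\,r(n^Q)\le b_H+\sqrt{L_H}\,r(n)+o(1)\quad\text{for every route }Q\text{ of }H. \tag{8}$$

Both hold for an edge.

*Step 1: consequences of (8).* The successive fresh totals on a fixed route $Q$ are iid $\mathcal N(b(Q),|Q|)$; extend the sequence by independent copies if it is finite. For $k\ge1$, $X_H(k)$ is at most the total just read. So (8) implies the upper bound in (7).

Call time $k$ *bad* for $H$ if $P_H(k)\ne P_H^\dagger$. A route $Q\ne P_H^\dagger$ either has more edges, or has equally many and larger cost. In both cases (8) gives $r(n^Q)\le r(n)-2d$ eventually, for a constant $d>0$. Hence, for large $n$,

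$$\#\{\text{bad }k<n\}\le ne^{-d\,r(n)}. \tag{9}$$

*Step 2: barriers.* Suppose (7) and (8) hold for $H$ and all blocks inside it. Let $K\subseteq H$ be a parallel block crossed by $P_H^\dagger$. That route crosses $K$ along $P_K^\dagger$, and by (9) the clock of $K$ is $(1-o(1))n$. Lemma 1(a) and (7) show that, whenever $P_H(n)=P_H^\dagger$,

$$\text{the unselected branch of }K\text{ has length at least }b_K+\sqrt{L_K}\,r(n)-o(1). \tag{10}$$

The loop can leave $P_H^\dagger$ at the next step only if, for some such $K$, the fresh total on $P_K^\dagger$ exceeds that length. Given the past, the probability of leaving is therefore at most

$$|E|\,\bar\Phi\big(r(n)-o(1)\big)\le n^{-1}e^{o(r(n))}. \tag{11}$$

*Step 3: parallel blocks.* Let $H$ have branches $H_1,H_2$, abbreviated to subscripts $1,2$. Order them so that $(L_1,b_1)$ precedes $(L_2,b_2)$ lexicographically. One clock tends to infinity, so by Lemma 1(b) both do. The same lemma and (7) for the branches give

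$$M_H(n)=b_i+\sqrt{L_i}\,r(n_i)+o(1),\qquad i=1,2. \tag{12}$$

Since $n_1\le n$, it follows that $r(n)-r(n_2)$ is eventually bounded below by a positive constant. So $n_2=o(n)$ and $r(n_1)=r(n)+o(1)$, which proves (7). For a route $Q$ of $H_i$, the induction hypothesis and (12) bound the left side of (8) by $M_H(n)+o(1)$. This proves (8).

*Step 4: the two parts of a series block are rarely bad together.* Let $H$ be $H_1$ followed by $H_2$. We claim that only finitely many times are bad for both parts.

Condition on the whole loop on $H_2$, which is independent of the loop on $H_1$. For each time $k$ that is bad for $H_2$, consider the event that a bad stretch of $H_1$ begins at $k$. By (11), the conditional probabilities of these events, given the past, have sum at most

$$\sum_{k\ge1\text{ bad for }H_2}k^{-1}e^{o(r(k))}.$$

By (9), the terms with $2^j\le k<2^{j+1}$ contribute $e^{-\Omega(\sqrt j)}$, so the sum is finite. By Lévy's conditional Borel–Cantelli lemma, only finitely many bad stretches of $H_1$ begin at a bad time of $H_2$. The same holds with the parts exchanged. When two bad stretches overlap, one of them begins inside the other, and every bad stretch is finite by (9). The claim follows.

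*Step 5: (8) for a series block.* Write $Q=Q_1Q_2$. If $Q=P_H^\dagger$, use $n^Q\le n$. If both $Q_i\ne P_i^\dagger$, then $n^Q$ is bounded by Step 4. By symmetry, the remaining case is $Q_1\ne P_1^\dagger$ and $Q_2=P_2^\dagger$. Here $n^Q\le n^{Q_1}$, and we use (8) for $H_1$.

If $|Q_1|>L_1$, then

$$\sqrt{|Q|}\,r(n^Q)\le\sqrt{L_1+L_2L_1/|Q_1|}\;r(n)+O(1).$$

The coefficient is strictly below $\sqrt{L_H}$, so (8) holds.

If $|Q_1|=L_1$, put $\delta=b(Q_1)-b_1>0$. Then $r(n^Q)\le r(n)-\delta/\sqrt{L_1}+o(1)$. Since $L_H\ge L_1$, we get $\delta+\sqrt{L_H}\,r(n^Q)\le\sqrt{L_H}\,r(n)+o(1)$, which is (8).

*Step 6: (7) for a series block.* Step 1 now gives the upper bound, and also (9) for $H$. For the lower bound, fix $\varepsilon>0$ and put $v=r(n)/\sqrt{L_H}-\varepsilon$.

Number the sweeps of $P_H^\dagger$ consecutively. Their noise vectors are iid. For large $n$, each has all coordinates at least $v$ with probability

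$$\bar\Phi(v)^{L_H}\ge n^{-1}e^{\varepsilon r(n)/2}.$$

The probability that none of those numbered in $(n/4,n/2]$ does so is at most $\exp(-e^{\varepsilon r(n)/2}/5)$, which is summable in $n$. By Borel–Cantelli and (9), for every large $n$ such a sweep occurs at a time in $(n/4,n]$.

Just after that sweep, every block $K$ crossed by $P_H^\dagger$ has shortest $\ell$-length at least $b_K+L_Kv$. This is clear for edges and is preserved by series composition. At a parallel block, the swept branch satisfies it inductively. The other branch satisfies it by (10), applied in $H_1$ or $H_2$, because $r(n/4)=r(n)-o(1)$ and $L_Kv\le\sqrt{L_K}\,r(n)-\varepsilon$.

Taking $K=H$ gives $M_H(n)\ge b_H+\sqrt{L_H}\,r(n)-L_H\varepsilon$. As $\varepsilon$ is arbitrary, the induction is complete.

*Conclusion.* Statement (i) follows from (9). At all but $o(n)$ times $k\le n$ we have $P_{k-1}=P_k=P^\dagger$, and then $\mathrm{LB}_k$ is the fresh total on $P^\dagger$. The strong law of large numbers gives (ii). Finally, (7) and (12) give $\ln n_i/\ln n\to L_H/L_i$ at each parallel block, while series blocks pass their clock on unchanged. Multiplying these limits gives (iii). □

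**Remark 2** (when the loop finds the optimum). Under the hypotheses of Theorem 3, the loop concentrates on the optimal route for all tie-free costs if and only if all routes have the same number of edges.

## 6 Loss of coverage (R4)

**Corollary 3** (arbitrary acyclic graphs). *Fix an acyclic graph $G$, a margin $q$ and $\varepsilon>0$.*

*(i) Suppose the noise is subexponential and $G$ has a series–parallel $s$–$g$ subgraph with $m$ routes. Then some positive costs and some $n$ give $\mathbb P(\mathrm{LB}_n\le\mathrm{OPT})\le1/m+\varepsilon$.*

*(ii) Suppose the noise is Gaussian and $G$ has two routes with different numbers of edges. Then some positive costs and some $n$ give $\mathbb P(\mathrm{LB}_n\le\mathrm{OPT})\le\varepsilon$.*

*Proof.* In (i), let $G'$ be the subgraph and $P$ a route with $\pi_{G'}(P)\le1/m$. In (ii), let $G'$ be the union of the two routes and $P$ the longer one. This union is series–parallel, because acyclicity forces the two routes to visit their common vertices in the same order.

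Give the edges of $P$ cost 1 and the other edges of $G'$ a large cost, perturbing slightly to remove ties. By (6), or by Theorem 3(ii) and bounded convergence, some $n$ gives the claim on $G'$ with $\varepsilon/2$ in place of $\varepsilon$. Now make the edges outside $G'$ so expensive that, with probability at least $1-\varepsilon/2$, none of $P_0,\dots,P_n$ uses one. □

The next theorem restores the ages and the conformal quantile in (1). CERT-FLOW scores a re-observation $Y$ by $|Y-\hat c_e|-\rho_ea_e$. Under the drift bound, this is at most $|\eta-\eta'|$, where $\eta$ and $\eta'$ are the new and stored noises. Its *thinned* buffer scores only every second observation of an edge.

**Theorem 4** (R4: failure of the conformal planner). *Take $m\ge2$ parallel edges, continuous subexponential noise, any common drift bound $\rho\ge0$ and any $\lambda\ge1$. Let $q_t$ be a weighted quantile of the last $n_{\rm cal}$ scores, thinned or not, and suppose it is finite once the buffer is full. In each round the planner re-observes the edge with the least unclipped $\ell_e$.*

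*For every $\varepsilon>0$ there is a $w<\infty$ with the following property. For every $D>0$ and all large $n$, some positive costs obeying the drift bound give, just after the $n$-th re-observation,*

$$\mathbb P\big(\mathrm{UB}-\mathrm{LB}\le w\ \text{ and }\ \mathrm{LB}\ge\mathrm{OPT}+D\big)\ge1-\frac1m-\varepsilon.$$

*Proof.* Put $k=2n_{\rm cal}+2$. Choose $z$ so that $k$ iid noises all lie in $[-z,z]$ with probability at least $1-\varepsilon/2$, and set $w=4\lambda z$. Up to the horizon, use the costs

$$c_1(t)=c_0-\rho t,\qquad c_e(t)=c_1(t)+D+(1+2\lambda)z\quad(e\ne1),$$

with $c_0$ large enough to keep them above the cost floor.

For these costs $\ell_e=c_e(t)+\eta_e-\lambda q_t$, where $\eta_e$ is the stored noise. The terms $c_0-\rho t$ and $\lambda q_t$ are common to all edges. So the planner makes exactly the choices of the static sweep loop. By Theorem 2, with probability $1-1/m-o(1)$ we have $P_{n-k}=\dots=P_n\ne1$.

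Suppose also that the last $k$ noises lie in $[-z,z]$. Every score in the buffer is built from these noises, so $q_t\le2z$. Hence $\mathrm{LB}\ge c_{P_n}(t)-z-2\lambda z=\mathrm{OPT}+D$. The selected edge has age zero, so $\mathrm{UB}-\mathrm{LB}\le w$. □

**Remark 3** (the hypothesis that fails). With Student-$t$ noise, this example satisfies CERT-FLOW's assumptions A1–A4. The reported gap stays bounded while the error $D$ is arbitrary.

Attri's Lemma 1 additionally assumes that the test pair, which includes the stored noise, is an independent draw. Thinning and leave-one-out are offered there to secure this under adaptive sensing. They do not secure it: by Lemma 1(a) above, $m-1$ of the $m$ stored noises exceed a level that tends to infinity. Omitting scores when reporting the bounds does not help, since the proof uses only that the quantile is at most the largest score.

## 7 The margin that adaptive sensing requires (R5)

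**Theorem 5** (R5: a bound for every rule, attained by the loop).

*(a) Take any graph and any adaptive rule making one observation per round. Replace $\lambda q_t$ in (1) by a deterministic $q$. Suppose each $c_e$ moves by at most $\rho_e-\gamma$ per round, where $\gamma\ge0$. After $t$ observations that include an initial map,*

$$\mathbb P(\mathrm{LB}>\mathrm{OPT})\le1-\prod_{a=0}^{t-1}F(q+\gamma a).$$

*(b) Let $\bar F$ be regularly varying with index $-\nu<0$, and let $n\bar F(q_n)\to\tau\in(0,\infty)$. For every $\varepsilon>0$ there are an $m$ and static costs, depending on $n$, such that the sweep loop on $m$ parallel edges with margin $q_n$ has*

$$\liminf_n\mathbb P(\mathrm{LB}_n>\mathrm{OPT})\ge1-e^{-\tau}-\varepsilon.$$

*The bound in (a), with $\gamma=0$ and $t=n+m$, tends to $1-e^{-\tau}$.*

*Proof.* (a) Index the noises by round. They are iid under any rule, and an edge of age $a$ stores $\eta_{t-a}$. So $\ell_e-c_e(t)\le\eta_{t-a}-q-\gamma a$. If $\eta_{t-a}\le q+\gamma a$ for every $a<t$, then $\ell_e\le c_e(t)$ on all edges, and $\mathrm{LB}\le\mathrm{OPT}$.

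(b) Write $q=q_n$ and fix $\delta>0$. Let every other edge cost $(1+\delta)q$ more than edge 1. After subtracting OPT, the values are $\eta-q$ on edge 1 and $\eta+\delta q$ elsewhere. Consider three events.

1. The initial noises on edges $2,\dots,m$ and the noise of sweep $n$ all exceed $-\delta q$. This has probability tending to one.
2. $N_1(0)=N_1(2\delta q)\le n-1$. The index and the value of a first exceedance are independent, so this has limiting probability $(1-e^{-\tau})(1+2\delta)^{-\nu}$.
3. Some $e\ne1$ has $N_e(2\delta q)\ge n$. Each such edge does so independently, with limiting probability $\exp(-\tau\delta^{-\nu})$. For large $m$, this event has limiting probability at least $1-\delta$.

On their intersection, Lemma 1(c) gives $N_G(0)=N_1(0)\le n-1<N_G(2\delta q)$. From time $N_G(0)$, edge 1 holds a value above $2\delta q$, and it is not selected before time $N_G(2\delta q)$. Hence $P_{n-1}\ne1$, and sweep $n$ writes a positive value.

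By Lemma 1(a), all the other values are at least $M_G(n-1)>0$. Thus $\mathrm{LB}_n>\mathrm{OPT}$. Take $\delta$ small. □

**Remark 4** (size of the margin). For regularly varying noise and no drift slack, a deterministic margin that keeps the loop's failure probability at $\alpha$ on all instances must grow like $\bar F^{-1}\big(-\ln(1-\alpha)/n\big)$. Asymptotically, that margin suffices for every rule. For Student-$t$ noise with two degrees of freedom it is asymptotic to $\sqrt{n/(-2\ln(1-\alpha))}$.

The growth can be avoided in two ways. If the drift bounds have slack $\gamma>0$ and $\mathbb E\eta^+<\infty$, part (a) gives the horizon-free bound $\bar F(q)+\mathbb E(\eta-q)^+/\gamma$. Alternatively, ordinary data splitting works: read each chosen edge twice, steer only by the first readings, and certify only by the second. Given the schedule, the certifying noises are then iid.

## Honest accounting of scope and gaps

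1. **Graphs.** Theorems 2 and 3 are proved for series–parallel networks. For other acyclic graphs, only Corollary 3 and Theorem 5(a) are claimed. Laplace and logistic noise are treated only on parallel edges.

2. **Sensing rule.** The limit laws use full sweeps and a fixed margin. Replanning after every observation, with a fluctuating $q_t$, is covered on parallel edges by Theorem 4. Rules with hysteresis, or with forced sensing off the $\ell$-shortest route, are covered only by the upper bound in Theorem 5(a).

3. **Drift.** For $\rho>0$, Theorem 4 uses costs that fall at the full permitted rate, from a level that depends on the horizon. It does not assert failure when the drift bound is substantially overestimated.

4. **Time scale.** By Theorem 5(a), failure of LB with appreciable probability needs on the order of $1/\bar F(q)$ observations or more. This is polynomial in $q$ for Student-$t$ noise and very large for Gaussian noise at usual margins. The results concern the guarantee, and are compatible with the empirical coverage reported for CERT-FLOW.
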